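\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}[1]{\mathbf{e}^{(#1)}}
\newcommand{\Lb}{\overline{L}}

\begin{document}
\title{Effective Resistance for Directed Graphs:\\
Short Proofs of the Basic Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Young, Scardovi and Leonard used a Lyapunov equation to define effective
resistance on directed graphs that contain a globally reachable node. They
proved three theorems about such graphs. The resistance between two nodes is
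determined by the subgraph reachable from them. If the globally reachable node
is unique, adding an edge from it to a new node changes no existing resistance.
Finally, the square root of the resistance is a metric, although the resistance
itself need not be. We give short proofs of all three theorems under their
original hypotheses. We write the resistance as the energy of a flow of mass
along the edges, and then compare flows instead of solving block Lyapunov
equations. The second theorem, whose original proof is the longest, reduces to
the fact that the energy densities of two flows differ by an exact derivative.
\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{E}{ffective} resistance measures how well two nodes of an
undirected graph are joined when its edges are regarded as resistors. It is a
metric on the nodes of a connected graph \cite{Klein93}, and it governs the
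behavior of random walks \cite{Doyle84}. Young, Scardovi and Leonard
\cite{YoungI} extended it to directed graphs by way of the Lyapunov equation
that describes the robustness of consensus to noise \cite{Young10}. They
computed the new quantity for paths, cycles and trees in \cite{YoungII}. Fitch
\cite{Fitch19} later used it to symmetrize directed graphs, and Sugiyama and
Sato \cite{Sugiyama23} compared it with a different extension based on Markov
chains.

The two main results of \cite{YoungI} identify parts of a graph that can be
discarded when a resistance is computed. Both concern graphs with a globally
reachable node. The first removes every node that cannot be reached from the
pair under consideration. The second removes a terminal edge, provided that its
tail is the only globally reachable node of the graph that remains. Both proofs
construct an orthonormal basis adapted to a subgraph, partition the Lyapunov
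equation into blocks, and transfer information from one block back to the
resistances \cite[Lemma~4]{YoungI}. The second also requires an explicit
solution of the partitioned equation, whose verification is the longest
calculation in that paper \cite[Lemma~5]{YoungI}. The later works
\cite{Fitch19,Sugiyama23} refer to \cite{YoungI} for the basic properties of
the definition, and we know of no different proof of either result.

In this paper we prove both results, together with the metric theorem of
\cite{YoungI}, at full strength and without using any lemma from that paper.
Place mass $+1$ at one node and mass $-1$ at another, and let the mass drain
along the edges. The effective resistance is twice the time integral of the
squared norm of the resulting distribution. The first result then holds because
mass never visits an unreachable node. The second holds because merging the two
ends of the terminal edge changes the integrand by an exact derivative. The
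same calculation also gives the resistance to the node at the end of that edge.

We claim no novelty for the integral expression itself. It is the usual energy
interpretation of a Gramian \cite{Dullerud00}, and an integral for the Lyapunov
solution, in reduced coordinates, already motivates the definition in
\cite[Sec.~III]{YoungI}. Schaub \emph{et al.}\ \cite{Schaub19} studied
time-integrated distances between impulse responses of general linear networks,
and noted that diffusion on an undirected graph gives half the effective
resistance. Qiu and Hancock \cite{Qiu07} related commute times to diffusion
distances in a similar way. Merging nodes is the familiar operation of lumping
a Markov chain \cite{Kemeny60}. Our contribution is to use these tools, and in
particular the identity \eqref{eqn:key} below, to eliminate the block matrix
calculations.

Section \ref{sec:back} fixes notation and recalls the definition, and Section
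\ref{sec:flow} derives the integral expression. The three theorems are proved
in Section \ref{sec:prop}, with the same numbers as in \cite{YoungI}. Section
\ref{sec:conc} contains closing remarks.

\section{Background and notation}\label{sec:back}
We write $\e{k}$ for the $k$th standard basis vector, $\one$ for the vector of
ones and $\|\cdot\|$ for the Euclidean norm. Dimensions will be clear from
context.

A \emph{graph} $\G$ on the nodes $1,\ldots,N$ is specified by a matrix
$A=[a_{i,m}]$ of non-negative weights with zero diagonal. There is an
\emph{edge} $(i,m)$ from $i$ to $m$ exactly when $a_{i,m}>0$. Node $i$ has
\emph{out-degree} $d_i=\sum_m a_{i,m}$, and the \emph{Laplacian} is
$L=\operatorname{diag}(d_1,\ldots,d_N)-A$. In particular, $L\one=\mathbf{0}$.

Node $m$ is \emph{reachable} from node $i$ if a directed path, possibly of
length zero, leads from $i$ to $m$. A node is \emph{globally reachable} if it
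is reachable from every node. Following \cite{YoungI}, we call $\G$
\emph{connected} if it has such a node.

Let $Q$ be an $(N-1)\times N$ matrix whose rows are an orthonormal basis of the
subspace orthogonal to $\one$, and put $\Lb=QLQ^T$. The definition of effective
resistance rests on two standard facts, which are the only results that we
cite in our proofs.

First, if $\G$ is connected, then $0$ is an algebraically simple eigenvalue of
$L$ and all other eigenvalues have positive real part \cite{Agaev05}. In the
basis formed by $\one/\sqrt{N}$ and the rows of $Q$, the matrix $L$ is block
triangular with diagonal blocks $0$ and $\Lb$. Hence every eigenvalue of $\Lb$
has positive real part.

Second, when a real matrix $\Lb$ has this property, every solution of
$\dot{\vz}=-\Lb^T\vz$ tends to zero, and the Lyapunov equation
\begin{equation}\label{eqn:lyap}
\Lb\Sigma+\Sigma\Lb^T=I
\end{equation}
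has a unique solution $\Sigma$ \cite{Dullerud00}.

\begin{definition}[Young, Scardovi and Leonard, \cite{YoungI}]\label{def:res}
In a connected graph $\G$, the \emph{effective resistance} between nodes $k$
and $j$ is
\begin{equation}\label{eqn:res}
r_{k,j}=2\big(\e{k}-\e{j}\big)^T Q^T\Sigma Q\,\big(\e{k}-\e{j}\big).
\end{equation}
\end{definition}

For $N=1$ this is read as $r_{1,1}=0$. We write $r_{k,j}(\G)$ when the graph
needs to be named. For disconnected graphs, every finite resistance defined in
\cite{YoungI} is obtained by applying \eqref{eqn:res} to a connected subgraph,
so it suffices to treat connected graphs.

\section{An integral expression for effective resistance}\label{sec:flow}
By a \emph{flow} on $\G$ we mean a solution of $\dot{\vx}=-L^T\vx$ for
$t\geq0$. Written out node by node, this equation is
\begin{equation}\label{eqn:flow}
\dot{x}_m=\sum_i a_{i,m}x_i-d_m x_m .
\end{equation}
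Thus each edge $(i,m)$ carries mass from $i$ to $m$ at the rate $a_{i,m}x_i$.
A flow is determined by its initial value, and the flow with
$\vx(0)=\e{k}-\e{j}$ will be called the \emph{$(k,j)$-flow}. The following
lemma is the only place where we use $Q$ or $\Sigma$.

\begin{lemma}\label{lem:energy}
If $\G$ is connected and $\vx$ is its $(k,j)$-flow, then
$\vx(t)\to\mathbf{0}$ as $t\to\infty$, and
\begin{equation}\label{eqn:energy}
r_{k,j}=2\int_0^\infty\|\vx(t)\|^2\,dt .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Since $L\one=\mathbf{0}$, the total mass $\one^T\vx$ keeps its initial value
$0$. Therefore $\vz:=Q\vx$ satisfies $\vx=Q^T\vz$ and $\|\vz\|=\|\vx\|$. It
follows that $\dot{\vz}=-QL^TQ^T\vz=-\Lb^T\vz$, so $\vz$ and $\vx$ tend to
zero. By \eqref{eqn:lyap},
\[
\frac{d}{dt}\big(\vz^T\Sigma\vz\big)
=-\vz^T\big(\Lb\Sigma+\Sigma\Lb^T\big)\vz=-\|\vx\|^2 .
\]
Integrating gives $\int_0^\infty\|\vx\|^2\,dt=\vz(0)^T\Sigma\vz(0)$, which is
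$r_{k,j}/2$ by \eqref{eqn:res}.
\end{IEEEproof}

\begin{remark}
The integral in \eqref{eqn:energy} does not involve $Q$, and relabeling the
nodes only permutes the entries of $\vx$. Hence $r_{k,j}$ depends neither on
$Q$ nor on the labeling, which is the content of \cite[Lemmas 1 and 2]{YoungI}.
\end{remark}

\section{Basic properties from the integral expression}\label{sec:prop}
Each theorem now follows from one operation on flows. We extend a flow by zero
in Section \ref{subsec:reach}, merge two of its entries in Section
\ref{subsec:edge}, and add two flows in Section \ref{subsec:metric}.

\subsection{Effective resistance is determined by the reachable
subgraph}\label{subsec:reach}
The \emph{reachable subgraph} $\R_\G(k,j)$ consists of the nodes that are
reachable from $k$ or from $j$, together with all edges of $\G$ between those
nodes, with their original weights.

\begin{theorem}\label{theo:reach}
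Let $k$ and $j$ be nodes of a connected graph $\G$. Then $\R=\R_\G(k,j)$ is
connected and $r_{k,j}(\G)=r_{k,j}(\R)$.
\end{theorem}

\begin{IEEEproof}
No edge of $\G$ leaves $\R$, so every path that starts in $\R$ stays in $\R$.
A globally reachable node of $\G$ therefore lies in $\R$ and is globally
reachable there. Moreover, each node of $\R$ has the same out-degree in both
graphs.

Take the $(k,j)$-flow on $\R$ and extend it by zero to the other nodes of
$\G$. The extension satisfies \eqref{eqn:flow} for $\G$. Indeed, at a node of
$\R$ the additional terms come from nodes with zero mass, while at any other
node both sides vanish because no edge arrives from $\R$. The extension is thus
the $(k,j)$-flow on $\G$. It has the same norm as the flow on $\R$ at all
times, and Lemma \ref{lem:energy} gives the result.
\end{IEEEproof}

\subsection{An edge leaving the only globally reachable node preserves
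effective resistances}\label{subsec:edge}
We next consider an edge that the flow does use. Equation \eqref{eqn:same}
below is \cite[Theorem 2]{YoungI}, and \eqref{eqn:series} is a by-product of
our proof.

\begin{theorem}\label{theo:edge}
Let $\G_1$ be a graph on the nodes $1,\ldots,N-1$ in which node $1$ is the
only globally reachable node. Form $\G$ by adding a node $N$ and an edge
$(1,N)$ of any weight $a>0$. Then $\G$ is connected, and for all nodes $k$ and
$j$ of $\G_1$,
\begin{align}
r_{k,j}(\G)&=r_{k,j}(\G_1),\label{eqn:same}\\
r_{k,N}(\G)&=r_{k,1}(\G_1)+\frac{2}{a}.\label{eqn:series}
\end{align}
\end{theorem}

\begin{IEEEproof}
Node $N$ is globally reachable in $\G$, so $\G$ is connected. No edge of $\G_1$
leaves node $1$, since its head would be a second globally reachable node.
Hence a flow $\vy$ on $\G$ satisfies
\begin{equation}\label{eqn:ends}
\dot{y}_1=\sum_{1<i<N}a_{i,1}y_i-ay_1,\qquad \dot{y}_N=ay_1,
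\end{equation}
while its other equations involve neither $y_1$ nor $y_N$ and are the same as
for $\G_1$. Merge nodes $1$ and $N$ by setting
\[
\vx=(y_1+y_N,\;y_2,\;\ldots,\;y_{N-1})^T .
\]
Adding the two equations in \eqref{eqn:ends} shows that $\vx$ is a flow on
$\G_1$. Furthermore, since $y_1=\dot{y}_N/a$,
\begin{equation}\label{eqn:key}
\|\vx\|^2-\|\vy\|^2=2y_1y_N=\frac{1}{a}\,\frac{d}{dt}\big(y_N^2\big).
\end{equation}

Let $\vy$ be the $(k,j)$-flow on $\G$, so that $\vx$ is the $(k,j)$-flow on
$\G_1$. Then $y_N(0)=0$, and $y_N(t)\to0$ by Lemma \ref{lem:energy}. The
right-hand side of \eqref{eqn:key} therefore integrates to $0$ over
$[0,\infty)$, and \eqref{eqn:energy} gives \eqref{eqn:same}.

If instead $\vy$ is the $(k,N)$-flow on $\G$, then $\vx$ is the $(k,1)$-flow on
$\G_1$ and $y_N(0)=-1$. The integral is now $-1/a$, which gives
\eqref{eqn:series}.
\end{IEEEproof}

Repeating this step yields the pruning rule of \cite[Corollary 1]{YoungI}.

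\begin{corollary}\label{cor:path}
Let $\G_1$ be as in Theorem \ref{theo:edge}. Attaching a directed path with any
positive weights, which starts at node $1$ and otherwise consists of new nodes,
changes no effective resistance between nodes of $\G_1$.
\end{corollary}

\begin{IEEEproof}
Add the edges of the path one at a time. After each addition the newest node is
globally reachable and has no outgoing edge, so it is the only globally
reachable node. Thus Theorem \ref{theo:edge} applies at every step.
\end{IEEEproof}

Taking $\G_1$ to be a single node and using \eqref{eqn:series} at each step, we
also find that the ends of a directed path with weights $a_1,\ldots,a_n$ have
resistance $\sum_i 2/a_i$. This is the series rule of
\cite[Theorem 1]{YoungII}.

\begin{remark}
The condition on node $1$ is implicit in \cite[Corollary 1]{YoungI}, and it
cannot be dropped. Two nodes with $a_{1,2}=a_{2,1}=1$ have $r_{1,2}=1$. After
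an edge $(1,3)$ of unit weight is added, the $(1,2)$-flow satisfies
$\dot{y}_1=y_2-2y_1$, $\dot{y}_2=y_1-y_2$ and $y_3=-y_1-y_2$. Integrating the
derivatives of $y_1^2$, $y_1y_2$ and $y_2^2$ gives three linear equations for
the integrals of these functions, with solution $\frac16$, $-\frac16$ and
$\frac13$. By \eqref{eqn:energy}, $r_{1,2}$ has become $\frac43$.
\end{remark}

\subsection{The square root of effective resistance is an $L^2$
distance}\label{subsec:metric}
The metric property is proved in \cite{YoungI} by embedding the nodes in a
Euclidean space. Lemma \ref{lem:energy} gives the same argument without a
matrix factorization. Our counterexample is a symmetric variant of the one in
\cite{YoungI}, chosen so that it can be checked by hand.

\begin{theorem}\label{theo:metric}
In every connected graph, $\sqrt{r_{k,j}}$ is a metric on the nodes. There is a
connected graph in which $r_{k,j}$ violates the triangle inequality.
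\end{theorem}

\begin{IEEEproof}
Let $\vx^{k,j}$ denote the $(k,j)$-flow. By Lemma \ref{lem:energy},
$\sqrt{r_{k,j}/2}$ is its norm in $L^2([0,\infty);\mathbb{R}^N)$. This norm is
zero exactly when $k=j$, because the flow is continuous and starts at
$\e{k}-\e{j}$. By linearity, $\vx^{j,k}=-\vx^{k,j}$ and
$\vx^{k,j}=\vx^{k,\ell}+\vx^{\ell,j}$. These identities give symmetry and the
triangle inequality.

For the second claim, take three nodes with $a_{1,3}=a_{3,1}=1$,
$a_{2,1}=a_{2,3}=6$ and no other edges. The orthogonal vectors
$\vu=(1,0,-1)^T$ and $\vv=(-1,2,-1)^T$ satisfy $L^T\vu=2\vu$ and
$L^T\vv=12\vv$. Hence $\vx^{1,3}=\mathrm{e}^{-2t}\vu$, while $\vx^{2,3}$ and
$\vx^{2,1}$ are $\frac12(\mathrm{e}^{-12t}\vv\pm\mathrm{e}^{-2t}\vu)$. From
\eqref{eqn:energy},
\[
r_{1,3}=1,\qquad
r_{1,2}=r_{2,3}=\frac14\left(\frac{6}{12}+\frac{2}{2}\right)=\frac38 ,
\]
and so $r_{1,3}>r_{1,2}+r_{2,3}$.
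\end{IEEEproof}

\section{Conclusions}\label{sec:conc}
We have derived the three theorems of \cite{YoungI} from one integral
expression for the effective resistance of a connected directed graph. The
proofs also show that the two rules for discarding parts of a graph hold for
different reasons. Unreachable nodes receive no mass, so removing them leaves
the integrand unchanged at every instant. An edge attached at the only globally
reachable node does change the integrand, but its total effect is a boundary
term. That term vanishes for any pair of original nodes, and it supplies the
series resistance $2/a$ when one node of the pair is the new node.

\end{document}
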